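# Chebyshev approximation by repeated squaring: many parameters and four extremal points

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** We study the following approximation problem.

Let $B=[\alpha,\beta]$, $f\in C^2(B)$, $n\ge4$ and $N=n-2$. For $p=(p_0,\dots,p_{n-1})\in R^n$ and $\sigma=\pm1$ put

$$g_1=(p_0x+p_1)x+p_2,\qquad g_k=g_{k-1}^2+p_{k+1}\quad(2\le k\le N-1),\qquad a(p,x)=\sigma g_{N-1}^2+p_{N+1}. \tag{1.1}$$

Let $H_n$ be the set of these polynomials. We seek a member of $H_n$ attaining $E_n=\inf_{a\in H_n}\|f-a\|$, where $\|\cdot\|$ is the maximum norm on $B$. The points where $|f-a|$ equals its norm are called extremal, and their number is denoted by $r$.

The polynomials (1.1) form one of the classes of H-polynomials of Hettich and Wetterling [4, 5]. The classical theory, which rests on a Haar condition for the tangent space, gives $r\ge n+1$ (cf. [6]). Hettich [3] extended Newton's method to $r<n+1$ and proved its local convergence under second order conditions. We call a solution satisfying these conditions *regular*. His example is $\sqrt x$ on $[1/4,1]$, approximated from $H_4$. There $r=4$, one below the classical number, and the error is about $0.00265$.

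How far can $r$ fall, and how much can the example gain from further squarings? For a linear family on an interval, a regular solution has $r\ge(n+1)/2$. We show that for $H_n$ the possible values are exactly $4,5,\dots,n+1$ (Theorems 3.2 and 5.4).

The extreme value occurs for familiar functions. Write $Sf=f'''/f'-\frac32(f''/f')^2$ for the Schwarzian derivative, and suppose that

$$f\in C^3(B),\qquad f'\text{ and }f''\text{ have no zeros},\qquad Sf\ge0. \tag{1.2}$$

Examples are $\log x$ and $x^\gamma$, $-1\le\gamma<1$, $\gamma\ne0$, on intervals with $\alpha>0$. Theorem 5.3 states that, for every $n\ge2+\max|f'|/\min|f'|$, the globally best approximation from $H_n$ exists, is unique, is regular, and has exactly four extremal points. Moreover,

$$E_R+c_1/n\le E_n\le E_R+c_2/n. \tag{1.3}$$

Here $E_R$ is the error of best rational approximation of type $(1,1)$, and $c_1,c_2>0$ depend only on $f$ and $B$. Hettich's example is covered for all $n\ge4$. Its error always exceeds $E_R\approx0.001786$, and this bound is sharp. We know of no earlier example of regular best approximations by H-polynomials with $r$ bounded and $n$ arbitrarily large.

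Section 3 recalls the conditions of [3] and proves $r\ge4$. Section 4, the main part, solves an extremal problem on four points. Section 5 passes to the interval. Two tools are borrowed. The negative Schwarzian derivative of composed quadratics, and its effect on cross-ratios, come from one-dimensional dynamics [7, 8]. The splitting of a tridiagonal form in Lemma 4.2 is Wall's device of chain sequences [9].

**2. Notation.** The principal symbols are:

| Symbol | Meaning |
|---|---|
| $e(p,x)$ | the absolute value of $f(x)-a(p,x)$ |
| $x_j,\ s_j$ | the extremal points, and the signs of $f-a$ there |
| $\omega_j,\ K,\ q$ | multipliers, a subspace and a quadratic form; (3.1), (3.2) |
| $X$ | a quadruple $x_1<x_2<x_3<x_4$ |
| $(A,C)$ | the shape of a quadruple; Section 4 |
| $\varepsilon_1,\dots,\varepsilon_4$ | the elementary symmetric functions of four variables |
| $\varphi[s,t]$ | the slope $(\varphi(t)-\varphi(s))/(t-s)$ |
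| $\Delta(y)$ | the vector with entries $1/\prod_{i\ne j}(y_j-y_i)$, $j=1,\dots,4$ |

Subscripts $p$ and $x$ denote derivatives, and a superscript $j$ denotes evaluation at $x_j$. Products and powers of vectors in $R^4$ are taken entrywise, and $\lambda\cdot y$ is the scalar product. If $y$ has distinct entries, scalar multiplication by $\Delta(y)$ gives the third divided difference. Thus $\Delta(y)$ spans the orthogonal complement of $1,y,y^2$.

A *chain* is a sequence $\varphi_1,\dots,\varphi_N$ of real polynomials of degree at most two. We often denote it by its composition $a=\varphi_N\circ\dots\circ\varphi_1$. Every member of $H_n$ is such a composition. Conversely, if $\varphi_2,\dots,\varphi_N$ have degree exactly two, completing squares brings $a$ into the form (1.1), with $p$ depending smoothly on the coefficients. The two descriptions therefore give the same tangent space.

**3. Conditions for regular solutions.** Let $\|f-a(p,\cdot)\|>0$. The parameter $p$ is called *regular* if the following conditions hold.

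(R1) At interior extremal points $e_{xx}<0$, and at extremal end points $e_x\ne0$.

(R2) The system

$$\sum_{j=1}^r\omega_j=1,\qquad\sum_{j=1}^r\omega_je_p^j=0 \tag{3.1}$$

has exactly one solution, and all $\omega_j>0$.

(R3) On $K=\{\xi\mid\xi^Te_p^j=0,\ j=1,\dots,r\}$ the form

$$q(\xi)=\xi^T\Big(\sum_j\omega_je_{pp}^j\Big)\xi+\sum_{\alpha<x_j<\beta}\omega_j\frac{(\xi^Te_{px}^j)^2}{|e_{xx}^j|} \tag{3.2}$$

is positive definite.

By (3.1), these conditions are invariant under smooth changes of parameters. They are the hypotheses of [3], specialized to an interval.

**Theorem 3.1** ([3, Theorems 3.4 and 5.1]). *A regular $p$ is a strict locally best approximation, and the matrix of Hettich's Newton method is nonsingular there.*

Condition (R2) says in particular that the $e_p^j$ have rank $r-1$, so $\dim K=n+1-r$. For a linear family the first term of (3.2) vanishes, and the second has rank at most $r$. This gives the bound $r\ge(n+1)/2$ quoted above. For linear families in several variables, see the survey [2].

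**Theorem 3.2.** *Every regular solution in $H_n$ has $r\ge4$.*

*Proof.* Put $\pi_k=g_k\cdots g_{N-1}$ and $\pi_N=1$. Up to nonzero constant factors, the components of $a_p$ are $x^2\pi_1,x\pi_1,\pi_1,\dots,\pi_N$. Suppose that $r\le3$. Then (3.1), applied to the first three components, shows that $\pi_1$ vanishes at all extremal points.

Let $k\le N-1$ be the largest index for which $\pi_k$ does so, and let $J=\{j\mid\pi_{k+1}(x_j)\ne0\}$. For $j\in J$ we have $g_k(x_j)=0$, so $\pi_{k+1}(x_j)$ is the same for all $j\in J$. Hence $\sum_{j\in J}\omega_js_j=0$, and $J$ has at least two elements. The sum over all $j$ vanishes too, so no index lies outside $J$.

Thus $g_k(x_j)=0$ for every $j$, and the vectors $a_p^j$ coincide. By (R2), $r=2$. Let $\xi$ be the direction which adds $(x-x_1)(x-x_2)$ to $g_1$. On the line $p+\tau\xi$ the equations $g_k(x_j)=0$ persist. So $a(\cdot,x_j)$ is constant and $a_x(\cdot,x_j)$ is zero on this line. Therefore $\xi\in K$ and $q(\xi)=0$, contradicting (R3). ∎

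**4. The problem on four points.** Fix $X$. A chain is *admissible* if each partial composition $\varphi_k\circ\dots\circ\varphi_1$ is strictly monotone on $X$. Two chains are *equivalent* if, for each $k$, their $k$-th partial compositions differ by an invertible affine map of the values. The *shape* of a strictly monotone quadruple $y$ is

$$(A,C)=\Big(\frac{y_2-y_1}{y_3-y_2},\ \frac{y_4-y_3}{y_3-y_2}\Big).$$

Let $(A_k,C_k)$ be the shape of the image of $X$ after $k$ steps.

Up to equivalence, and in the coordinate $(x-x_2)/(x_3-x_2)$, an admissible chain has the normal form $\varphi_k(y)=y+t_ky(y-1)$. Then

$$A_k=A_{k-1}\big(1-t_k(1+A_{k-1})\big),\qquad C_k=C_{k-1}\big(1+t_k(1+C_{k-1})\big). \tag{4.1}$$

Admissibility means that all $A_k$ and $C_k$ are positive, which implies $|t_k|<1$. A zero in either recursion persists. This gives the following compactness property.

(C) Let quadruples $X^\nu$ tend to a quadruple $X$. Take chains in normal form, admissible for $X^\nu$, with $A_N$ and $C_N$ bounded away from zero. Then a subsequence converges to a chain admissible for $X$.

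Put $U=A/(1+A)$ and $V=C/(1+C)$. The product $UV$ is a cross-ratio of the quadruple. With $t=t_k$, $A=A_{k-1}$, $C=C_{k-1}$, (4.1) gives

$$\frac{U_k}{U_{k-1}}+\frac{V_k}{V_{k-1}}=2-\frac{t^2(A+C)}{(1-tA)(1+tC)}\le2.$$

By the inequality of the arithmetic and geometric means, every admissible chain satisfies

$$(U_N/U_0)^{1/N}+(V_N/V_0)^{1/N}\le2. \tag{4.2}$$

An admissible chain is *critical* if the differential of the map $(\varphi_1,\dots,\varphi_N)\mapsto a(X)\in R^4$ is not surjective there. Consider the chains

$$z_0=\pm x+b_0,\qquad z_k=z_{k-1}^2+b_k\quad(1\le k\le N),\qquad a=cz_N,\quad c\ne0. \tag{4.3}$$

In this section $z_k$ also denotes the vector $z_k(X)$.

**Lemma 4.1.** *The critical chains are those whose members all have degree one, and those equivalent to a chain (4.3) in which any two entries of $z_0$ have a positive sum and*

$$b_k=\frac{\varepsilon_3(z_{k-1})}{\varepsilon_1(z_{k-1})},\qquad k=1,\dots,N-1. \tag{4.4}$$

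*In the second case the vectors $z_1,\dots,z_{N-1}$ are positive.*

*Proof.* Let $y^{(k)}$ be the image of $X$ after $k$ steps. Given $\lambda_N\ne0$, define $\lambda_k=\varphi_{k+1}'(y^{(k)})\lambda_{k+1}$. A variation $\psi$ of $\varphi_k$ changes $\lambda_N\cdot a(X)$, to first order, by $\lambda_k\cdot\psi(y^{(k-1)})$. So the chain is critical if and only if, for some $\lambda_N\neq0$, each $\lambda_k$ is a multiple of $\Delta(y^{(k-1)})$. These multiples are nonzero, because $\varphi_{k+1}'$ has at most one zero. The condition is therefore that, for $1\le k\le N-1$,

$$\varphi_{k+1}'(y_j^{(k)})=\text{const}\cdot\prod_{i\ne j}\varphi_k[y_i^{(k-1)},y_j^{(k-1)}],\qquad j=1,\dots,4, \tag{4.5}$$

with a nonzero constant depending on $k$.

If $\varphi_k$ has degree one, (4.5) says that $\varphi_{k+1}$ has degree one. Otherwise affine changes allow us to take $\varphi_k(y)=y^2+b$. By admissibility, the pair sums of $y=y^{(k-1)}$ have a common sign, which we make positive. Now

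$$\prod_{i\ne j}(y_i+y_j)=\varepsilon_1(y)y_j^2+\varepsilon_3(y). \tag{4.6}$$

Choose $b=\varepsilon_3/\varepsilon_1$. Then $y^{(k)}$ is positive, and (4.5) says that $\varphi_{k+1}$ is a quadratic with vertex at $0$. The lemma follows by induction. ∎

**Lemma 4.2.** *Let (4.3) satisfy the conditions of Lemma 4.1, and put $\lambda=\Delta(z_{N-1})$. Let dots denote derivatives at $\tau=0$ along a line $b+\tau\dot b$ in $R^{N+1}$. Then $\lambda\cdot\dot z_N=0$. If $\dot z_N\in\operatorname{span}(1,z_N)$, then $\lambda\cdot\ddot z_N\le0$, with equality only if $\dot b_0=\dots=\dot b_{N-1}=0$.*

*Proof.* (a) We first describe one step $y\mapsto y'=y^2+b_k$, where $y=z_{k-1}$ and $1\le k\le N-1$. In decreasing order, write the entries of $y$ as

$$h(1+u+v+w),\quad h(1+u-v-w),\quad h(1-u+v-w),\quad h(1-u-v+w).$$

The pair sums are $2h(1\pm u)$, $2h(1\pm v)$, $2h(1\pm w)$. Their positivity and the ordering give $h>0$ and $|w|<v<u<1$. Put

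$$m=uvw,\qquad P=u^2+v^2+w^2,\qquad Q=u^2v^2+v^2w^2+w^2u^2,$$

$$D=(1-u^2)(1-v^2)(1-w^2)=1-P+Q-m^2,$$

$$G=(1-u^2v^2)(1-v^2w^2)(1-w^2u^2)=1-Q+m^2P-m^4.$$

By (4.6), the entries of $y'$ are $2h^2(1\pm u)(1\pm v)(1\pm w)$, with the same four sign patterns. They are in the same order as those of $y$. Marking the quantities belonging to $y'$ by primes, we obtain

$$h'=2h^2(1+m),\qquad u'=\frac{u+vw}{1+m},\quad v'=\frac{v+uw}{1+m},\quad w'=\frac{w+uv}{1+m}. \tag{4.7}$$

We have $1-u'^2=(1-u^2)(1-v^2w^2)/(1+m)^2$, and similarly for $v'$ and $w'$. Also $(1+m)^3m'=m+Q+mP+m^2$. Hence

$$D'=\frac{DG}{(1+m)^6},\qquad(1-m)(1-m')(1+m)^3=G+mD. \tag{4.8}$$

Further,

$$\varepsilon_1=4h,\quad\varepsilon_2=h^2(6-2P),\quad\varepsilon_4=h^4\big((1-P)^2-4Q+8m\big),\quad b_k=h^2(1-P+2m).$$

The entries of $y$ satisfy $\varepsilon_1yy'=y^4+\varepsilon_2y^2+\varepsilon_4$. Substituting $y^2=y'-b_k$ gives

$$yy'=\frac{y'^2}{4h}+h(1-m)y'-h^3D. \tag{4.9}$$

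Divide by $y'$ and use $\Delta(y')\cdot(1/y')=-1/\prod_jy_j'=-1/(16h^8D^2)$. The result is

$$\Delta(y')\cdot y=\frac1{16h^5D}. \tag{4.10}$$

(b) We next compute the second variation. Let $\lambda_N=\lambda$ and $\lambda_k=2z_k\lambda_{k+1}$ for $1\le k\le N-1$. By (4.6), $\lambda_k=\Lambda_k\Delta(z_{k-1})$ with $\Lambda_k>0$ and $\Lambda_{k+1}=2h\Lambda_k$. Here and below, unprimed quantities from (a) belong to $z_{k-1}$. Put

$$\mu_k=\lambda_{k+1}\cdot z_{k-1}=\frac{\Lambda_{k+1}}{16h^5D}>0,\qquad d_k=h(1-m)>0.$$

We have $\dot z_k=2z_{k-1}\dot z_{k-1}+\dot b_k$ and $\ddot z_k=2z_{k-1}\ddot z_{k-1}+2\dot z_{k-1}^2$, with $\dot z_0$ constant and $\ddot z_0=0$. It follows that

$$\lambda_k\cdot\dot z_k=0\quad(1\le k\le N),\qquad\lambda\cdot\ddot z_N=2\sum_{k=1}^{N-1}\lambda_{k+1}\cdot\dot z_k^2.$$

In particular there is a unique representation $\dot z_k=\theta_kz_{k-1}+\gamma_k+\delta_kz_k$ with scalar coefficients. Clearly $\theta_1=2\dot b_0$, and (4.9) gives $\theta_{k+1}=2(d_k\theta_k+\gamma_k)$.

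The vector $\lambda_{k+1}$ is orthogonal to $1$, $z_k$, $z_k^2$, $z_{k-1}^2$ and $z_{k-1}z_k$. Hence $\lambda_{k+1}\cdot\dot z_k^2=2\mu_k\theta_k\gamma_k$, and

$$-\lambda\cdot\ddot z_N=2\sum_{k=1}^{N-1}\mu_k(2d_k\theta_k^2-\theta_k\theta_{k+1}).$$

The hypothesis on $\dot z_N$ means that $\theta_N=0$. With $\zeta_k=(2\mu_kd_k)^{1/2}\theta_k$ we get

$$-\lambda\cdot\ddot z_N=2\sum_{k=1}^{N-1}\zeta_k^2-2\sum_{k=1}^{N-2}\rho_k\zeta_k\zeta_{k+1}, \tag{4.11}$$

where, by (4.7) and (4.8),

$$\rho_k^2=\frac{\mu_k}{4\mu_{k+1}d_kd_{k+1}}=\frac{(1+m)^3D'}{(1-m)(1-m')D}=\frac1{1+mD/G}.$$

(c) It remains to show that (4.11) is positive definite. Put $\eta=\max(-vw,0)\in[0,1)$. We claim that

$$(1+mD/G)(1+\eta)(1-\eta')\ge1. \tag{4.12}$$

If $w\ge0$, then $m\ge0$ and $\eta=\eta'=0$, so the claim holds. Let $w<0$. Then $m=-u\eta$ and $\eta\le v^2\le uv\le u$. First,

$$\frac DG=\frac{1-u^2}{1-u^2v^2}\cdot\frac{1-v^2}{1-\eta^2}\cdot\frac{1-w^2}{1-u^2w^2}\le\frac1{1+uv}\cdot\frac1{1+\eta}\le\frac1{(1+\eta)^2}.$$

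Next,

$$-(v+uw)(w+uv)=\eta(1+u^2)-u(v^2+w^2)\le\eta(1-u)^2.$$

So $\eta'\le\eta\chi^2$, where $\chi=(1-u)/(1-u\eta)$. From $\eta\le u$ we get

$$\chi\le\frac1{1+\eta},\qquad1-\chi=\frac{u(1-\eta)}{1-u\eta}\ge\frac u{1+\eta}.$$

Consequently

$$\frac{|m|D}G+\eta'\le\frac\eta{1+\eta}\Big(\frac u{1+\eta}+\chi\Big)\le\frac\eta{1+\eta}.$$

Thus $(1+mD/G)(1-\eta')\ge1-|m|D/G-\eta'\ge1/(1+\eta)$, which proves (4.12).

Let $\eta_k$ be the value of $\eta$ for $z_{k-1}$. The right side of (4.11) equals

$$(1-\eta_1)\zeta_1^2+(1+\eta_{N-1})\zeta_{N-1}^2+\sum_{k=1}^{N-2}\Big[(1+\eta_k)\zeta_k^2-2\rho_k\zeta_k\zeta_{k+1}+(1-\eta_{k+1})\zeta_{k+1}^2\Big].$$

Each bracket is nonnegative by (4.12). If the whole expression vanishes, then $\zeta_1=0$, and successively all $\zeta_k=0$. In that case $\dot b_0=0$ and $\gamma_1=\dots=\gamma_{N-1}=0$. Finally, $\dot z_{k-1}=0$ implies $\dot z_k=\dot b_k=\gamma_k$, so induction gives $\dot b_1=\dots=\dot b_{N-1}=0$. ∎

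Since Lemma 4.2 holds at every critical chain of the form (4.3), it has a global consequence.

**Theorem 4.3.** *Let $a$ be a critical chain and $\tilde a$ an admissible chain, both increasing on $X$. If $(-1)^j(\tilde a-a)(x_j)\ge0$ for $j=1,\dots,4$, then $\tilde a=a$.*

*Proof.* We first show that inequivalent critical chains have final shapes $(A_N,C_N)$ which are incomparable in the componentwise order.

If $z_0=x+b_0$, each step decreases $A$ and increases $C$. If $z_0=-x+b_0$, the opposite happens. Chains of degree one leave both unchanged. So it suffices to compare chains (4.3) with the same sign. Taking $b_N=0$, these form a smooth curve $b(b_0)$, with $b_0$ in an interval.

Let $\dot b$ be the tangent of this curve, so that $\dot b_0=1$. Along the curve, $\lambda$ is orthogonal to $1$, to $z_N$ and to every $\partial z_N/\partial b_k$. Differentiating these relations gives

$$\dot\lambda\cdot1=0,\qquad\dot\lambda\cdot z_N=0,\qquad\dot\lambda\cdot\dot z_N+\lambda\cdot\ddot z_N=0,$$

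where $\ddot z_N$ is taken along the tangent line. If $\theta_N$ were zero, then $\lambda\cdot\ddot z_N=0$, contrary to Lemma 4.2. Hence $\theta_N$ has constant sign. With $y=z_{N-1}$,

$$\frac{\dot A_N}{A_N}=\theta_N\Big(\frac1{y_1+y_2}-\frac1{y_2+y_3}\Big),\qquad\frac{\dot C_N}{C_N}=\theta_N\Big(\frac1{y_3+y_4}-\frac1{y_2+y_3}\Big).$$

So $A_N$ and $C_N$ are strictly monotone in opposite senses, and incomparability follows.

Let $(A^*,C^*)$ be the final shape of $a$. By (C), the admissible chains in normal form with $A_N\ge A^*$ and $C_N\ge C^*$ form a compact set $\Omega$. A chain maximizing $A_NC_N$ on $\Omega$ is critical, since otherwise both factors could be increased. By incomparability it is equivalent to $a$. The maximum is thus $A^*C^*$. Every member of $\Omega$ attains it and is therefore equivalent to $a$.

The outer gaps of $\tilde a(X)$ are at least as long as those of $a(X)$, and its middle gap is at most as long. So the normal form of $\tilde a$ lies in $\Omega$, and $\tilde a$ is equivalent to $a$. Equality of the shapes now forces $\tilde a(X)=a(X)$, and hence $\tilde a=a$. ∎

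**5. Best approximations on the interval.** Competing polynomials need not be monotone. The following criterion takes all of them into account.

**Theorem 5.1.** *Let $f$ be continuous and nondecreasing on $B$. Let $a$ be a critical chain for some $X\subset B$, increasing on $X$, and suppose that*

$$(f-a)(x_j)=(-1)^j\|f-a\|,\qquad j=1,\dots,4.$$

*Then every chain $\tilde a$ with $\|f-\tilde a\|\le\|f-a\|$ satisfies $\tilde a=a$.*

*Proof.* Since $f$ is nondecreasing,

$$\tilde a(x)\ge a(x_2)>a(x_1)\ge\tilde a(x_1)\quad(x\ge x_2),$$

$$\tilde a(x)\le a(x_3)<a(x_4)\le\tilde a(x_4)\quad(x\le x_3).$$

By Theorem 4.3 we need only prove that $\tilde a$ is admissible. Suppose that a partial composition $g$ is strictly monotone on $X$, say with values $y_1<\dots<y_4$. The next member of the chain is not constant. It fails to be strictly monotone on these values only if it is a quadratic whose vertex $t$ satisfies $y_1+y_2\le2t\le y_3+y_4$.

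If $2t\le y_1+y_4$, then $2t-y_1=g(x)$ for some $x\in[x_2,x_4]$, and $\tilde a(x)=\tilde a(x_1)$. Otherwise $2t-y_4=g(x)$ for some $x\in[x_1,x_3]$, and $\tilde a(x)=\tilde a(x_4)$. Both conclusions contradict the displayed inequalities. Admissibility follows by induction. ∎

We use two standard facts (cf. [7, 8]). First, $S(\varphi\circ g)=(S\varphi\circ g)g'^2+Sg$, and $S\varphi<0$ for a quadratic away from its vertex. Hence $Sa<0$ for $a\in H_n$ wherever $a'\ne0$. Second, $(\psi'^{-1/2})''=-\frac12(S\psi)\psi'^{-1/2}$ if $\psi'>0$. Applied to $\psi=g\circ f^{-1}$, this gives:

(S) If $f',g'>0$ and $Sg\le Sf$ on $B$, then $(f'/g')^{1/2}$ is a convex function of the variable $f(x)$. If $Sg<Sf$, its second derivative is positive.

In the strict case $f-g$ has at most two critical points. If there are two, they are a nondegenerate maximum followed by a nondegenerate minimum.

**Theorem 5.2.** *Let $f\in C^3(B)$, $f'>0$ and $Sf\ge0$. Suppose that $a=a(p,\cdot)$ has no critical point in $B$, and that (3.1) has a nonnegative solution. Then $a$ is the only best approximation from $H_n$.*

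*Proof.* We have $a\ne f$, since $Sa<0$. The tangent space contains $1,g_{N-1},g_{N-1}^2$, and $g_{N-1}$ is strictly monotone on $B$. So (3.1) requires at least four extremal points. This excludes $a'<0$, for which $f-a$ is increasing.

By (S) there are exactly four extremal points, with signs $-,+,-,+$. By (3.1) the chain is critical for these points. Theorem 5.1 applies. ∎

**Theorem 5.3.** *Let $f$ satisfy (1.2), put $\kappa=\max|f'|/\min|f'|$, and let $n\ge\kappa+2$. Then $f$ has exactly one best approximation from $H_n$. It is regular and has exactly four extremal points, two of which are $\alpha$ and $\beta$. The first term of (3.2) is by itself positive definite on $K$, and $\dim K=n-3$. The errors satisfy (1.3).*

*Proof.* Replacing $f$ by $-f$ if necessary, assume that $f'>0$.

(a) *The discrete problem.* For $X=(\alpha,x_2,x_3,\beta)$ put $f_j=f(x_j)$, and define

$$\Gamma(X)=\tfrac12\min(f_2-f_1,\ f_4-f_3),\qquad F(X)=\inf_a\max_j\,(-1)^j(f-a)(x_j).$$

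The infimum is over admissible chains increasing on $X$. For $0\le E<\Gamma(X)$ the quadruple $(f_j-(-1)^jE)_j$ is increasing. Let $(A(E),C(E))$ be its shape. If the maximum for some chain is at most $E$, then

$$A_N\ge A(E),\qquad C_N\ge C(E). \tag{5.1}$$

Conversely, if (5.1) holds, the maximum is at most $E$ once the chain is rescaled to take the values $f_2-E$ and $f_3+E$ at $x_2$ and $x_3$.

We claim that $F(X)<\Gamma(X)$. By symmetry, let $2\Gamma=f_2-f_1$. In (4.1), take every $t_k$ close to its upper limit $1/(1+A_{k-1})$. In the limit $A_1=0$, $C_1>C_0$, and $C_{k+1}=C_k(2+C_k)$ for $k\ge1$. So some admissible chain has

$$C_N>2^{N-1}C_0\ge\kappa C_0\ge C(0).$$

It satisfies (5.1) for $E$ close to $\Gamma$, because $A(E)\to0$ and $C(E)\le C(0)$. This proves the claim.

If $F(X)>0$, then (C) and (5.1) show that the infimum is attained. Every minimizing chain is critical, since otherwise all four deviations could be lowered. Its four deviations all equal $F(X)$, since any three of them can be lowered by a small change of $\varphi_N$. By Theorem 4.3 the minimizing polynomial is unique.

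(b) *A lower bound.* Let $M$ be the best rational approximation of type $(1,1)$. A suitable linear function does better than any nonincreasing function, so $M'>0$. Also $SM=0$.

If $E_R>0$, then $f-M$ has four alternation points (cf. [1, Chapter 5]). By (S), the set where $f'<M'$ is an interval. The signs are therefore $-,+,-,+$, and the outer points may be taken to be $\alpha$ and $\beta$. Call this quadruple $X_R$. If $E_R=0$, take any quadruple with these outer points. In both cases $M$ is not linear, because $f''$ has no zeros.

For $X=X_R$ we have $E_R<\Gamma(X)$. Let $U(E),V(E)$ correspond to $A(E),C(E)$, and put

$$\ell_1=\log(U(E)/U_0),\qquad\ell_2=\log(V(E)/V_0).$$

At $E=E_R$ we have $\ell_1+\ell_2=0$, since $M$ preserves cross-ratios. We also have $\ell_1\ne0$ there, since $M$ is not linear. So on some interval $[E_R,E_R+\delta]$,

$$|\ell_1-\ell_2|\ge\ell,\qquad\ell_1+\ell_2\ge-L(E-E_R),$$

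with $\delta,\ell,L>0$ independent of $N$. If $F(X_R)<E$ for such an $E$, then (5.1) and (4.2) give $\exp(\ell_1/N)+\exp(\ell_2/N)\le2$. Hence

$$L(E-E_R)\ge2N\log\cosh\frac\ell{2N}.$$

The right side is at least a positive constant times $1/N$. It follows that

$$F(X_R)\ge E_R+c_1/n \tag{5.2}$$

for some $c_1>0$ independent of $n$.

(c) *Choice of the quadruple.* Admissibility is an open condition, so $F$ is upper semicontinuous. Consider the set where $F(X)\ge F(X_R)>0$. Since $F<\Gamma$, the numbers $x_2-\alpha$ and $\beta-x_3$ are bounded away from zero on this set. A line through $(x_2,f_2)$ with a fixed, sufficiently large slope then shows that $F(X)\le\text{const}\cdot(x_3-x_2)$. So $x_3-x_2$ is bounded away from zero as well.

Thus $F$ attains its maximum $E>0$ at some $X$. Let $a$ be the minimizing chain for this $X$. We claim that

$$(f-a)'(x_2)=(f-a)'(x_3)=0. \tag{5.3}$$

Suppose that the first derivative is nonzero. Let $X^\nu\to X$ be obtained by moving $x_2$ to the side on which $f-a$ is larger. Since $F(X^\nu)\le E$, there are chains $a_\nu$ whose maximum on $X^\nu$ is at most $E$. Rescale them as in (a). By (C), a subsequence converges to a minimizing chain for $X$, and hence to the polynomial $a$.

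For large $\nu$, the chain $a_\nu$ is admissible for $X$, and

$$(f-a_\nu)(x_2)<(f-a_\nu)(x_2^\nu)\le E.$$

So it is a minimizing chain for $X$ with one deviation below $F(X)$, contrary to (a). The argument for $x_3$ is the same.

(d) *Monotonicity of $a$.* By (5.3) and $f''\ne0$, the polynomial $a$ is not linear. By Lemma 4.1 it has the form (4.3), (4.4), and so belongs to $H_n$. We show that $z_0>0$ on $B$. By the reflection $f(x)\mapsto-f(-x)$, we may assume for this purpose that $z_0=x+b_0$.

Since $a[x_1,x_3]=f[x_1,x_3]$ and $a[x_3,x_4]<f[x_3,x_4]$,

$$\prod_{k=0}^{N-1}\frac{z_k(x_4)+z_k(x_3)}{z_k(x_1)+z_k(x_3)}=\frac{a[x_3,x_4]}{a[x_1,x_3]}<\kappa\le N. \tag{5.4}$$

Put $\tau_k=(z_k(x_1)+z_k(x_4))/(2z_k(x_4))$. For $j=2,3$ we have

$$0<\frac{z_k(x_1)+z_k(x_j)}{z_k(x_4)+z_k(x_j)}\le\tau_k.$$

So the $k$-th factor in (5.4) is at least $1/\tau_k$, and (4.6) gives $\tau_{k+1}\le(1+\tau_k^2)/2$ for $k\le N-2$.

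If $z_0(\alpha)\le0$, then $\tau_0\le1/2$, and induction yields $\tau_k\le(k+1)/(k+2)$. The product in (5.4) would then be at least $N+1$, a contradiction. Hence $z_0>0$ on $B$. By Lemma 4.1 and induction, $z_1,\dots,z_{N-1}$ are monotone and positive on $B$. Therefore $a'>0$ on $B$.

By (S) and (5.3), the only critical points of $f-a$ are $x_2$ and $x_3$, and they are nondegenerate. Thus $\|f-a\|=E$, the extremal points are exactly those of $X$, and (R1) holds. By Theorem 5.1, $a$ is the only best approximation.

(e) *Regularity.* We may use $(c,b_0,\dots,b_N)$ as local parameters. The vectors $a_p^j$ have rank three, and their linear relation is $\lambda=\Delta(z_{N-1}(X))$. The sign of its $j$-th entry is $(-1)^j\operatorname{sgn}c$. So (R2) holds, with $\omega_j$ proportional to the absolute values of these entries, and $\dim K=n-3$.

For $\xi=(\dot c,\dot b)\in K$ we have $c\dot z_N+\dot cz_N=0$ on $X$. Since $\lambda\cdot\dot z_N=0$, the first term of (3.2) is a positive multiple of $-\lambda\cdot\ddot z_N$. By Lemma 4.2 it is positive unless $\dot b_0=\dots=\dot b_{N-1}=0$. In that case $c\dot b_N+\dot cz_N=0$ on $X$, so $\xi=0$. The second term of (3.2) is nonnegative, and (R3) follows.

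(f) *The error.* We have $E_n=E\ge F(X_R)$, so (5.2) gives the lower bound in (1.3). For the upper bound, write $M$ as an affine function of $y/(1+y)$, where $y$ is affine in $x$ and nonnegative on $B$. The map $y\mapsto y/(1+y)$ is the time-one map of the differential equation $\dot y=-y^2$. Euler's method with $N$ steps approximates it with error $O(1/N)$, uniformly for bounded $y\ge0$. This approximation is the $N$-fold composition of $y-y^2/N$, so it yields a member of $H_n$. ∎

In the situation of Theorem 5.3, the second term of (3.2) has rank at most two. For $n\ge6$ it vanishes on a nonzero vector of $K$. Hettich's matrix then becomes singular if the block $\sum\omega_je_{pp}^j$ is omitted, so the second derivatives with respect to the parameters cannot simply be dropped from his method.

**Theorem 5.4.** *For every $n\ge4$ and every $r$ with $4\le r\le n+1$, there is an $f\in C^\infty(B)$ whose best approximation from $H_n$ is unique, is regular, and has exactly $r$ extremal points. No other value of $r$ occurs for a regular solution.*

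*Proof.* The last assertion follows from Theorem 3.2 and (R2). For $r=4$, apply Theorem 5.3 to $\log(x+\beta-2\alpha)$, for which $\kappa=2$. Denote the solution by $p^*$, with $p_0^*>0$, and its extremal points by $x_1,\dots,x_4$.

Let $r>4$. The components of $a_p(p^*,\cdot)$ have distinct degrees and are thus linearly independent. Choose further interior points $x_5,\dots,x_r$ such that $a_p^2,\dots,a_p^r$ are independent, and put $s_j=1$ for $j>4$. Keeping $\omega_1$ fixed, consider the equations

$$\sum_{j\le4}\omega_js_ja_p(p,x_j)+\tau\sum_{j>4}a_p(p,x_j)=0,\qquad a(p,x_j)=a(p^*,x_j)\quad(j=2,3,4)$$

for $p,\omega_2,\omega_3,\omega_4$. At $\tau=0$ their Jacobian is nonsingular. Indeed, the three constraint gradients are independent, and $-\sum\omega_js_ja_{pp}^j$ is positive definite on their common kernel $K$.

For small $\tau>0$ we obtain a solution $\bar p$ with positive multipliers, where $\omega_j=\tau$ for $j>4$. The independence and the definiteness persist. Choose $\psi\in C^\infty(B)$ of norm one whose extremal points are exactly the $x_j$, with signs $s_j$, and nondegenerate as in (R1). Then $\bar p$ is regular for $f=a(\bar p,\cdot)+\delta\psi$, for every $\delta>0$.

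The second order sufficient condition for the finite set $\{x_j\}$ gives a neighbourhood $W$ of $\bar p$, independent of $\delta$, in which

$$\max_js_j\big(a(\bar p,x_j)-a(p,x_j)\big)>0\qquad\text{for }p\ne\bar p.$$

Any member of $H_n$ with error at most $\delta$ lies within $2\delta$ of $a(\bar p,\cdot)$. For small $\delta$ it has degree $2^N$ and the same $\sigma$. Its parameters, normalized by $p_0>0$, depend continuously on its coefficients, because $g_{N-1},\dots,g_1$ are recovered successively as polynomial parts of square roots. For small $\delta$ these parameters lie in $W$, and hence equal $\bar p$. ∎

**Numerical example.** For $f(x)=\sqrt x$ on $[1/4,1]$ we have $Sf=3/(8x^2)$ and $\kappa=2$. So Theorem 5.3 applies for every $n\ge4$.

The solution reported in [3] for $n=4$ has $z_0\approx2.811-x$ and $b_1\approx4.802$ when written in the form (4.3). Inserting the reported extremal points $0.25,\ 0.388,\ 0.760,\ 1$ into (4.4) also gives $4.802$. The polynomial has no critical point in the interval. By Theorem 5.2, the local solution which these figures represent is the unique global one.

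The best rational approximation of type $(1,1)$ is, numerically,

$$M(x)=\frac{2.228717\,x+0.375660}{x+1.609038}.$$

Its error alternates at $0.25,\ 0.3785,\ 0.7456,\ 1$ with $E_R\approx0.001786$. Further squarings therefore remove less than one third of the error $0.00265$ found in [3], and the number of extremal points stays at four.

These results concern the class (1.1) only. H-polynomials containing further Horner steps are not treated. We do not know how far the restriction $n\ge\kappa+2$ in Theorem 5.3 can be relaxed.
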